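# Mixtures of reversible Markov processes: uniqueness and estimation when the kernel is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for estimating a mixing distribution usually take the kernel as known, and for independent observations some such knowledge is indispensable. Guha and Roy (2020) showed that Newton's recursive estimator, with a known kernel, tolerates weak dependence. Their leading example switches at random among independent Markov processes. We show that in this example the dependence can replace knowledge of the kernel.

A stationary sequence has at most one representation as a mixture, with i.i.d. labels, of one i.i.d. sequence and finitely or countably many other reversible, ergodic, aperiodic Markov chains. No rank, separation or smoothness condition is needed. Uniqueness also holds for finite mixtures from a class of nonreversible chains, but it fails for general chains.

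More generally, if the latent variables of a mixture form a reversible chain with an injective transition operator, the mixing distribution is identified although the kernel is unknown. Under a spectral gap, and on a compact sample space, we estimate it with strong consistency. For one reversible chain mixed with an unknown i.i.d. sequence we give the mixing proportion in closed form, and estimate it at rate $n^{-1/2}$ under spectral gap, smoothness and overlap conditions.

## 1. Introduction

A mixture model writes the law of an observation as
$$
m=\int K(\theta,\cdot)\,dF(\theta),\tag{1.1}
$$
where $K$ is the kernel and $F$ is the mixing distribution. The predictive recursion (PR) algorithm of Newton and Zhang (1999) estimates $F$ by stochastic approximation. Tokdar, Martin and Ghosh (2009) proved it consistent for independent data. PR must be given the kernel, because independent observations reveal only $m$, and $m$ has many decompositions (1.1).

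Guha and Roy (2020) extended the consistency of PR to stationary sequences with exponentially decaying dependence, under moment conditions. Their Section 3.3 treats the mixture of Markov processes
$$
X_i=Z_{i,I_i}.\tag{1.2}
$$
Here $(Z_{i,l})_{i\in\mathbb Z}$, $l=0,1,\dots,k$, are independent stationary Markov chains with marginals $\pi_l$. The labels $I_i$ are i.i.d., independent of the chains, and satisfy $\Pr(I_i=l)=p_l$. Every chain keeps moving whether or not it is observed. The marginal law is $m=\sum_lp_l\pi_l$, and PR estimates the weights when the $\pi_l$ are known.

That analysis treats dependence as an obstacle. We ask whether it contains enough information to determine the whole decomposition: the number of components, their weights and their laws. Our main theorem says that it does for reversible, ergodic, aperiodic chains. The only ambiguity is that i.i.d. components can be merged or split.

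The classical theorems on mixtures of Markov chains (Freedman, 1962; Diaconis and Freedman, 1980) concern a label drawn once for the entire path, so they do not cover (1.2). The closest models are those of Vandekerkhove (2005), who studies parametric components, and Lacour and Vandekerkhove (2026), who study a reference process contaminated by an i.i.d. sequence. Both allow Markov labels, which we do not.

Identification through dependence is well developed for hidden Markov models with finitely many states (Allman, Matias and Rhodes, 2009; Gassiat, Cleynen and Robin, 2016). For an ergodic chain, a nonsingular transition matrix and distinct emission laws suffice (Alexandrovich, Holzmann and Leister, 2016). With continuous states, Hu and Shum (2012) assume injectivity of operators linking latent and observed variables. Gassiat, Le Corff and Lehéricy (2020) treat translation kernels with a light-tailed latent process. These results do not settle (1.2), whose emission laws are linearly dependent and whose latent process must still be split into independent factors.

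Section 2 fixes notation and explains what is missing in the independent case. Section 3 contains the uniqueness theorems, counterexamples and a consistent estimator. Section 4 treats a single Markov component, and Section 5 discusses limitations. The remaining proofs are in the Appendix.

## 2. Preliminaries and the independent case

All state spaces are standard Borel, and the observations take values in $\chi$. Let $\mathcal B$ be the Banach space of bounded measurable complex functions on $\chi$. We write $\nu(g)=\int g\,d\nu$.

Let $(\theta_i)$ be a stationary Markov chain with marginal $\pi$ and transition operator $P$ on $L^2(\pi)$. The chain is reversible exactly when $P$ is self-adjoint. Given the chain, let the $X_i$ be independent with laws
$$
M_i=K(\theta_i,\cdot).
$$
When $K$ is unknown, the names of the latent states carry no meaning. By the *mixing distribution* we therefore mean the law of the random probability measure $M_0$. It records both which component laws occur and how often they occur.

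We use the **bilinear** form $\langle u,v\rangle=\int uv\,d\pi$. Let $K_g$ denote multiplication by $\theta\mapsto\int g(x)K(\theta,dx)$. For $t_1<\dots<t_q$ and $h_j=t_{j+1}-t_j$,
$$
\mathrm E\prod_{j=1}^qg_j(X_{t_j})
=\mathrm E\prod_{j=1}^qM_{t_j}(g_j)
=\langle1,K_{g_1}P^{h_1}K_{g_2}\cdots P^{h_{q-1}}K_{g_q}1\rangle.\tag{2.1}
$$
If the $\theta_i$ are independent, this equals $\prod_jm(g_j)$. The moments of the mixing distribution correspond to the unobserved lags $h_j=0$. They would be available from replicated observations on one latent value, as in Vandermeulen and Scott (2019).

In (1.2) we allow $k=\infty$. We merge all i.i.d. components into the one labelled $0$, whose weight may be zero, and put $w_0=p_0\pi_0$. Then (1.2) is the special case
$$
\theta_i=(Z_{i,l})_{l\ge1},\qquad M_i=w_0+\sum_{l\ge1}p_l\,\delta_{Z_{i,l}}.\tag{2.2}
$$

The argument has three parts.

1. We extrapolate (2.1) to lag zero. This uses the spectral representation of a reversible chain, as does Hansen and Scheinkman's (1995) recovery of a generator from discrete observations. It also resembles reconstruction from reflection positivity (Klein, 1978).
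2. We assemble the extrapolated moments into an entire function with one factor for each component, and show that a small piece of a factor's zero set determines that component. The use of zeros comes from the arithmetic of probability laws (Linnik and Ostrovskii, 1977). Entire functions are also central in Gassiat, Le Corff and Lehéricy (2020).
3. We apply the extrapolation to running averages to obtain estimators.

## 3. Main results

Let $P_l$ be the transition operator of the $l$th chain in (1.2). We use the following conditions.

**C1.** For each $l\ge1$, $p_l>0$, the $l$th chain is not i.i.d., and $P_l^hg\to\pi_l(g)$ in $L^2(\pi_l)$ as $h\to\infty$ for every $g\in\mathcal B$.

**C2.** Every chain is reversible.

**C2′.** The number $k$ is finite, $\chi=\mathbb R^d$, and $\mathrm Ee^{\epsilon|X_0|}<\infty$ for some $\epsilon>0$. For each $l\ge1$ and each $D$, the operator $P_l$ maps the polynomials of degree at most $D$, viewed as a subspace of $L^2(\pi_l)$, onto that subspace.

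The convergence in C1 is what we mean by ergodic and aperiodic. Condition C2′ allows nonreversible chains. It covers stable vector autoregressions of order one with a nonsingular coefficient matrix and any innovation law having an exponential moment. It also covers finite chains with nonsingular transition matrices, when the states are coded as unit vectors.

**Theorem 3.1.** *Suppose two representations (1.2) give the same law to $(X_i)$. Assume that both satisfy C1, and that either both satisfy C2 or both satisfy C2′. Then they have the same $k$ and the same $w_0$. After a permutation of the labels $l\ge1$, their weights agree and corresponding chains have the same law.*

The components may have equal weights, equal marginals or even identical laws. Under C2 their transition operators need not be injective or compact.

The proof rests on two propositions. The first concerns the general latent model of Section 2.

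**Proposition 1.** *Let $P$ be self-adjoint, and let $Q$ be the orthogonal projection onto the closure $H$ of its range. Define $A(g)=QK_g$ on $H$. For all lags $h_j\ge0$, the numbers*
$$
\mu_h(g_1,\dots,g_q)=\langle1,A(g_1)P^{h_1}A(g_2)\cdots P^{h_{q-1}}A(g_q)1\rangle\tag{3.1}
$$
*are determined by the law of $(X_i)$.*

*Proof.* Since $P=QPQ$ and $Q1=1$, expression (3.1) equals (2.1) when all lags are positive. Put
$$
R_N(\lambda)=1-(1-\lambda^2)^N=\sum_{h=1}^{2N}r_{N,h}\lambda^h.\tag{3.2}
$$
By the spectral theorem, the $R_N(P)$ are contractions converging strongly to $Q$, which is the identity on $H$. Replace each $P^0$ in (3.1) by $R_N(P)$. The result converges to (3.1). It is also a linear combination of moments with positive lags, with coefficients that do not depend on the model. ∎

For the second proposition, define a *factor* to be a quadruple $c=(p,\pi,P,Q)$. Here $0<p\le1$, and $P$ is the transition operator of a stationary chain on $\chi$ with marginal $\pi$. The operator $Q$ is an orthogonal projection in $L^2(\pi)$ that commutes with complex conjugation and satisfies $Q1=1$ and $QPQ=P$. We call the factor *proper* if its chain satisfies C1.

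Let $H$ be the range of $Q$, and put $w=p\pi$. On $H$ define $A(g)u=pQ(gu)$ and $U(g)=e^{A(g)}$. Both operators are symmetric for the bilinear form, and
$$
\langle v,A(g)u\rangle=\int guv\,dw\qquad(u,v\in H).\tag{3.3}
$$
For $y=(a,g,b,\zeta,\xi)\in\mathcal B^7$, where $\zeta=(g_1,g_2)$ and $\xi=(g_3,g_4)$, set
$$
u(\zeta)=U(g_1)PU(g_2)1,\qquad v(\xi)=U(g_3)U(g_4)1,
$$
$$
\Phi_c(y)=\langle U(b)v(\xi),\,U(g)U(a)u(\zeta)\rangle.
$$

Let $\bar y$ be the sum of the seven coordinates of $y$, and $\|y\|$ the sum of their norms. The function $\Phi_c$ is entire, and $|\Phi_c(y)-1|\le e^{p\|y\|}-1$. Hence, for a finite measure $w_0$ and a finite or countable family of factors with summable weights, the product
$$
\Phi(y)=e^{w_0(\bar y)}\prod_l\Phi_{c_l}(y)\tag{3.4}
$$
is entire. On any bounded set, removing finitely many factors leaves a product without zeros.

**Proposition 2.** *Suppose that $(w_0,\{c_l\})$ and $(w_0',\{c_l'\})$ give the same function (3.4), and that every $c_l$ is proper. Then the second family consists of the first, with multiplicities, together with factors having $\dim H=1$. Moreover, $w_0-w_0'$ is the sum of the measures $w$ of these extra factors.*

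*Proof.* We show that if the first family is nonempty, the two families share a factor. Primes always refer to the second family.

*Finding a common zero set.* Let $c$ be any factor with $\dim H\ge2$, as is the case for every proper factor. Choose a real $g^*\in\mathcal B$ with $Qg^*$ nonconstant. The operator $A(g^*)$ is bounded and self-adjoint. Thus
$$
z\longmapsto\langle1,U(zg^*)1\rangle
$$
is the Laplace transform of a compactly supported probability measure, whose variance is $p^2\operatorname{Var}_\pi(Qg^*)>0$. An entire function of exponential type without zeros is the exponential of an affine function, which would force variance zero. So the transform has a zero $z_0$.

Let $y_0$ have $g_4=z_0g^*$ and all other coordinates zero. Then $\Phi_c(y_0)=0$. For *every* factor, the derivative of its function at $y_0$ with respect to $g_1$, or to $g_3$, is
$$
g\longmapsto\int g\,\{U(z_0g^*)1\}\,dw.\tag{3.5}
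$$
This functional is nonzero because $U(z_0g^*)$ is invertible.

Now take $c$ from the first family and write $\Psi=\Phi_c$. By the implicit function theorem, $\Psi$ is one of a system of analytic coordinates near $y_0$. Its zero set there may be taken to be a ball in a hyperplane. A finite product of functions $\Phi_{c_l'}$ vanishes on this ball. By the identity theorem, one of them, say $\Psi'=\Phi_{c'}$, vanishes identically on it. Dividing by the coordinate $\Psi$ gives
$$
\Psi'=C\Psi\quad\text{near }y_0,\tag{3.6}
$$
with $C$ analytic. By (3.5), $C(y_0)\ne0$, and we shrink the neighbourhood so that $C$ has no zeros. A factor with $\dim H=1$ has $\Phi_c(y)=e^{w(\bar y)}$, so $\dim H'\ge2$. We claim that $c'=c$.

*The case $\max(\dim H,\dim H')\ge3$.* The argument up to (3.10) is symmetric in $c$ and $c'$, so for that part assume $\dim H\ge3$.

Set $a=g=b=0$, and let $\Sigma$ be the zero set of $\Psi$ in the variables $(\zeta,\xi)$ near $y_0$. By (3.5), the projections of $\Sigma$ to $\zeta$ and to $\xi$ are open maps. Call a point of $\Sigma$ *regular* if $u,v$ are nonzero $\pi$-almost everywhere and $u',v'$ are nonzero $\pi'$-almost everywhere. Lemma 1(i) in the Appendix and Baire's theorem show that regular points are dense in $\Sigma$.

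Fix a regular point. Subscripts will denote directional derivatives there, and we use $a,g,b$ also for directions in the corresponding coordinates. Let $\ell$ be the complex measure $uv\,w$. By (3.3),
$$
\Psi=0,\qquad\Psi_a=\ell(a),\qquad\Psi_g=\ell(g),\qquad\Psi_b=\ell(b).
$$
Differentiating (3.6) in $g$ gives
$$
u'v'\,w'=C\,uv\,w.\tag{3.7}
$$
In particular, $\pi$ and $\pi'$ have the same null sets.

For a direction $d$ in the variables $(a,\zeta)$, let $\dot u$ be the derivative of $U(a)u(\zeta)$. Put $\alpha=\dot u/u$ and $\alpha'=\dot u'/u'$. Then $\Psi_{dg}=\ell(g\alpha)$, and (3.7) gives $\Psi'_{dg}=C\ell(g\alpha')$. The product rule applied to (3.6) yields
$$
C\,\ell\big(g(\alpha'-\alpha)\big)=C_d\,\ell(g)+C_g\Psi_d.\tag{3.8}
$$
Hence $\alpha'-\alpha=C_d/C$ almost everywhere whenever $\Psi_d=0$. The same statements hold for directions in $(b,\xi)$, with $\beta=\dot v/v$ and $\beta'=\dot v'/v'$.

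Take directions $a,b$ with $\ell(a)=\ell(b)=0$. The preceding identities give
$$
\Psi'_{agb}=C\ell(g\alpha'\beta')
=C\ell(g\alpha\beta)+C_a\ell(g\beta)+C_b\ell(g\alpha)+\frac{C_aC_b}{C}\ell(g).
$$
The product rule gives
$$
\Psi'_{agb}=C\ell(g\alpha\beta)+C_a\ell(g\beta)+C_b\ell(g\alpha)+C_g\Psi_{ab}+C_{ab}\ell(g).
$$
Therefore
$$
C_g\Psi_{ab}=\Big(\frac{C_aC_b}{C}-C_{ab}\Big)\ell(g)\qquad(g\in\mathcal B).\tag{3.9}
$$

Now $\Psi_{ab}=\langle A(b)v,A(a)u\rangle$. As $a$ ranges over $\mathcal B$, the vectors $A(a)u$ are dense in $H$. Indeed, by (3.3), an element of $H$ annihilating all of them has zero product with $u$, and so is zero. The same holds for the vectors $A(b)v$. Thus the bilinear form $\Psi_{ab}$ has rank at least three.

A bilinear form vanishing on $\ker\ell\times\ker\ell$ has rank at most two. We can therefore choose $a,b\in\ker\ell$ with $\Psi_{ab}\ne0$. Then (3.9) shows that the functional $g\mapsto C_g$ is a multiple of $\ell$. By (3.8), $\alpha'-\alpha$ is almost everywhere constant for *every* direction, and so is $\beta'-\beta$.

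This holds at every regular point. Lemma 1(ii) now shows that $u'$ is proportional to $u$, and $v'$ to $v$, at such points. By (3.7), $w'$ is proportional to $w$, so $\pi'=\pi$. At $\zeta=0$, the derivatives of $u$ in the directions $(g,0)$ and $(0,g)$ are $pQg$ and $pPg$. The same lemma gives
$$
p'Q'g-pQg\ \text{ and }\ p'P'g-pPg\ \text{ are constant functions for every }g\in\mathcal B.\tag{3.10}
$$

Since the factor $c$ from the first family is proper, some bounded function $g_0=Pg$ is nonconstant. It lies in $H$, and by the second part of (3.10) it also lies in $H'$. The first part, applied to $g_0$, says that $(p'-p)g_0$ is constant. Hence $p'=p$. Integrating (3.10) against $\pi$ shows that its constants vanish. Thus $Q'=Q$ and $P'=P$.

*The case $\dim H=\dim H'=2$.* Write $H=\operatorname{span}(1,\varphi)$, with $\varphi$ real, centred and of unit norm. Then $P\varphi=\lambda\varphi$, and $0<|\lambda|<1$ because $c$ is proper. Define $\varphi'$ and $\lambda'$ similarly.

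Near $y_0$, the vectors $u(\zeta)$ and $v(\xi)$ are nonzero multiples of $1+s(\zeta)\varphi$ and $\varphi-t(\xi)$. The analytic functions $s,t$ vanish at $y_0$, and their differentials are nonzero by (3.5). We have $\langle1+s\varphi,\varphi-t\rangle=s-t$. So (3.6) implies
$$
s(\zeta)=t(\xi)\iff s'(\zeta)=t'(\xi).
$$
Choose an analytic curve $\xi(z)$ through the base point with $t(\xi(z))=z$, and put $f(z)=t'(\xi(z))$. Then $s'=f(s)$ near $\zeta=0$. The linear coefficient $\kappa$ of $f$ is nonzero because $s'$ has nonzero differential.

Since $u(0,g)=Pu(g,0)$, we have $s(0,g)=\lambda s(g,0)$, and likewise for $s'$. The values $s(g,0)$ cover a neighbourhood of zero. Thus $f(\lambda z)=\lambda'f(z)$. Comparing Taylor coefficients and using $0<|\lambda|<1$ gives $\lambda'=\lambda$ and $f(z)=\kappa z$.

At $\zeta=(0,g_2)$, the derivative of $s$ in the direction $(g,0)$ is $\int g(\varphi-s)(1+s\varphi)\,dw$. Differentiating $s'=\kappa s$ therefore gives, for all small complex $s$,
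$$
(\varphi'-\kappa s)(1+\kappa s\varphi')\,w'=\kappa(\varphi-s)(1+s\varphi)\,w.
$$
Comparing powers of $s$ yields
$$
\varphi'w'=\kappa\varphi w,\qquad(\varphi'^2-1)w'=(\varphi^2-1)w,\qquad\kappa\varphi'w'=\varphi w.
$$
So $\kappa^2=1$. Changing the sign of $\varphi'$ if necessary, we may take $\kappa=1$, and then
$$
(\varphi'+\mathrm i)^2w'=(\varphi+\mathrm i)^2w.
$$
On each side, subtract the real part from the total variation measure. This gives $2w'=2w$. Hence $\varphi'=\varphi$ and $c'=c$.

*Cancelling common factors.* Each factor occurs finitely often, since the weights are summable. Remove from both families everything they have in common, counting multiplicities. The removed product equals one at the origin, so the remaining products agree by the identity theorem.

If anything remained in the first family, the preceding steps would produce another common factor. So its remaining product is $e^{w_0(\bar y)}$, which has no zeros. By the first step, every remaining factor of the second family has $\dim H=1$. Comparing exponents gives the assertion about $w_0$. ∎

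*Proof of Theorem 3.1.* Under C2, let $Q_l$ project onto the closure of the range of $P_l$. Under C2′, let $Q_l$ be the identity. In either case $c_l=(p_l,\pi_l,P_l,Q_l)$ is a proper factor.

The latent chain (2.2) has transition operator $\mathbf P=\bigotimes_lP_l$. Put $\mathbf Q=\bigotimes_lQ_l$. On the range of $\mathbf Q$,
$$
\mathbf A(g):=\mathbf QK_g=w_0(g)+\sum_lA_l(g).
$$
The sum converges in norm, and its terms act on different tensor factors. Hence (3.4) equals
$$
\big\langle1,\,e^{\mathbf A(g_4)}e^{\mathbf A(g_3)}e^{\mathbf A(b)}e^{\mathbf A(g)}e^{\mathbf A(a)}e^{\mathbf A(g_1)}\,\mathbf P\,e^{\mathbf A(g_2)}1\big\rangle.
$$
This is a convergent series in the moments (3.1), formed with $\mathbf A$ and $\mathbf P$. No proper factor has $\dim H=1$. By Proposition 2, it therefore suffices to show that the two representations have the same moments.

*Under C2.* A finite tensor product of injective self-adjoint operators is injective. Functions of finitely many coordinates are dense, so $\mathbf Q$ projects onto the closure of the range of $\mathbf P$. Proposition 1 applies.

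*Under C2′.* Here (3.1) equals $\mathrm E\prod_jM_{t_j}(g_j)$, with repeated times allowed. First take polynomials $g_j$ whose degrees sum to at most $D$. All intermediate vectors in (3.1) then lie in the finite-dimensional space of polynomials of degree at most $D$ in each component. On that space $\mathbf P$ is invertible.

Let $\Gamma$ be the product of the characteristic polynomials of these restrictions for the two representations, and put $R=1-\Gamma/\Gamma(0)$. Then $R(0)=0$, and $R(\mathbf P)$ is the identity on both spaces. Replacing each $\mathbf P^0$ by $R(\mathbf P)$ shows that the moments agree for polynomial $g_j$.

Every marginal of the probability measure $\mathrm E(M_{t_1}\otimes\dots\otimes M_{t_q})$ equals $m$. This measure therefore has an exponential moment and is determined by its polynomial moments. The agreement extends to all bounded $g_j$. ∎

The extrapolation also identifies continuous mixing distributions, with no product structure.

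**Theorem 3.2.** *Among the latent models of Section 2 in which $P$ is self-adjoint and injective, the law of $(X_i)$ determines the law of $(M_i)$, and in particular the mixing distribution. The latent state space, the chain and the kernel may all be unknown.*

*Proof.* Here $Q$ is the identity. Proposition 1 determines every mixed moment of the bounded variables $M_i(B)$, for Borel sets $B$. These moments determine the law of $(M_i)$. ∎

If distinct states have distinct laws $K(\theta,\cdot)$, this identifies the chain and the kernel up to a relabelling of the states. Injectivity is automatic when a reversible continuous-time process with a strongly continuous semigroup is sampled at equal intervals, since then $P=e^{tL}$ with $L$ self-adjoint.

### 3.1. The role of the conditions

Theorem 3.1 fails if C2 and C2′ are both dropped, even for four-state chains with positive transition probabilities.

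**Proposition 3.** *On $\{1,2,3,4\}$ let $a=(1,-1,0,0)$, $b=(0,0,1,-1)$ and*
$$
P_t(x,x')=\tfrac14\{1+t\,a(x)b(x')\},\qquad|t|<1.
$$
*The mixture (1.2) of $P_{t_1},\dots,P_{t_k}$, with $p_0=0$, has the law of the single stationary chain $P_t$ with $t=\sum_lp_l^2t_l$.*

*Proof.* The stationary law is uniform. Since $ab\equiv0$, the density of $n$ consecutive states relative to the uniform law is
$$
\prod_{i<n}\{1+ta(x_i)b(x_{i+1})\}=\sum_St^{|S|}\prod_{i\in S}a(x_i)b(x_{i+1}).
$$
The sum runs over the sets $S$ for which the pairs $\{i,i+1\}$, $i\in S$, are disjoint. Integrating out a coordinate removes all terms involving it, because $a$ and $b$ are centred.

Given the labels, the density of the mixture is thus the same sum with $t^{|S|}$ replaced by $\prod_{i\in S}t_{I_i}1\{I_i=I_{i+1}\}$. The pairs are disjoint, so this product has expectation $(\sum_lp_l^2t_l)^{|S|}$. ∎

These chains satisfy C1 when $t_l\ne0$. In particular, an i.i.d. sequence can be a mixture of dependent chains with any prescribed weights and any finite $k\ge2$.

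**Remark 1.** Neither assumption of Theorem 3.2 can simply be omitted. The independent case shows this for injectivity. For reversibility, let $\theta_i\in\{0,1\}^{\mathbb Z}$ be a sequence of fair bits. At each step shift it, and redraw each bit independently with probability $1/2$. The transition operator is injective, yet $\theta_i(0)$ is i.i.d. Observing this bit cannot be distinguished from ignoring $\theta_i$ and tossing a fair coin.

**Remark 2.** No fixed number of observation times suffices in Theorem 3.1. For $k$ copies of one chain and $p_0=0$, the joint cumulants of order $j$ of the variables $M_i(g)$ depend on the weights only through $\sum_lp_l^j$. Distinct weight vectors can share their first $k-1$ power sums. They then give the same joint law at any $k-1$ times.

### 3.2. Consistent estimation

Let $\chi$ be a compact metric space. Real observations can be placed in $[-\infty,\infty]$. We assume that the latent chain has a spectral gap:

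**B1.** For some $\rho<1$ and all $u\in L^2(\pi)$, $\|Pu-\pi(u)\|\le\rho\|u\|$.

The estimator does not use $\rho$. Its target is the law $G$ of $(M_0,M_1)$.

Choose a countable dense subset of the real unit ball of $C(\chi)$ containing $1$. Using functions from this set, enumerate as $T_1,T_2,\dots$ all monomials
$$
T(M,\widetilde M)=\prod_{j\le s}M(g_j)\prod_{s<j\le q}\widetilde M(g_j),\qquad1\le s<q.
$$
For positive lags, let $\hat\mu_{h,n}$ be the average of $\prod_jg_j(X_{i+t_j})$ over the shifts that fit in the sample. Each such average obeys the Robbins–Monro recursion with weights $1/i$.

With $N=\lceil\log\log n\rceil$ and the coefficients in (3.2), put
$$
\hat T_n=\sum_h\Big(\prod_{j\ne s}r_{N,h_j}\Big)\hat\mu_{h,n}(g_1,\dots,g_q).
$$
Here $h_s=1$, and the other lags range over $1,\dots,2N$. Set $\hat T_n=0$ if the lags do not fit.

Given a class $\mathcal G$ of candidate laws, let $\hat G_n$ minimize
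$$
d_n(\widetilde G)=\sum_j2^{-j}\min\{1,|\widetilde G(T_j)-\hat T_{j,n}|\}
$$
over $\mathcal G$ to within $1/n$. Searching a countable dense subset makes this choice measurable.

For model (1.2) we use the class $\mathcal G_0$ of all laws of $(M_0,M_1)$ of the form (2.2). In this class $p_1\ge p_2\ge\dots\ge0$, and the pairs $(Z_{0,l},Z_{1,l})$ are independent with arbitrary symmetric laws $B_l$. No bound on the number of components is imposed. Write $\hat p_{l,n}$ and $\hat B_{l,n}$ for the fitted parameters.

**Theorem 3.3.** *Let $\chi$ be a compact metric space.*

*(a) Suppose $P$ is self-adjoint and injective and satisfies B1. If $G\in\mathcal G$, for example if $\mathcal G$ contains all laws, then $\hat G_n\to G$ weakly with probability one. In particular, the first marginal of $\hat G_n$ converges to the mixing distribution.*

*(b) Suppose (1.2) has finite $k$ and satisfies C1 and C2. Assume that each $P_l$, $l\ge1$, is injective and satisfies B1, and that $w_0$ has no atoms. Order the weights decreasingly, put $p_l=0$ for $l>k$, and take $\mathcal G=\mathcal G_0$. Then, with probability one, $\hat p_{l,n}\to p_l$ for every $l\ge1$. Also $\hat B_{l,n}\to B_l$ weakly for $1\le l\le k$, up to permutations among components of equal weight.*

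The proof is in the Appendix.

### 3.3. Examples

*Example 1. Autoregressive components.* A Gaussian AR(1) chain with coefficient $0<|r|<1$ is reversible, with eigenvalues $r^j$, $j\ge0$. Theorems 3.1 and 3.3(b) therefore apply to any finite mixture of such chains and an atomless i.i.d. sequence. This includes Example 1 of Guha and Roy (2020). The estimator is not told that the components are Gaussian or autoregressive. It remains consistent when all components have the same marginal, in which case $m$ says nothing about the weights.

*Example 2. A location mixture with dependent errors.* Let $X_i=\vartheta_i+Z_i$, as in Examples 2 and 3 of Guha and Roy. The $\vartheta_i$ are i.i.d. with law $F$. The independent error process $Z$ is now any unknown stationary reversible chain with an injective transition operator.

Taking $Z$ as the latent chain gives $M_i=F*\delta_{Z_i}$. Every value of $M_0$ is a translate of $F$, and distinct shifts give distinct translates. Theorem 3.2 therefore identifies $F$ and the law of $Z$, up to moving a constant from one to the other. No tail condition is needed. The result of Gassiat, Le Corff and Lehéricy (2020) requires one, but does not require reversibility.

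*Example 3. Binary observations.* Let $X_i$ be Bernoulli with success probability $f(\theta_i)$, where $f$ is unknown. With independent $\theta_i$, only $\mathrm Ef(\theta_0)$ is identified. Under the conditions of Theorem 3.3(a), the entire distribution of $f(\theta_0)$ is consistently estimated from a single binary sequence.

## 4. A single Markov component

When $k=1$, three consecutive observations suffice and estimation does not require injectivity. Write $(p,\pi,P)$ for the Markov component. The i.i.d. component remains arbitrary and unknown.

For a bounded real function $g$, put $\bar g=g-m(g)$ and
$$
\gamma=\mathrm E\{\bar g(X_{-1})\bar g(X_1)\}.
$$
When $\gamma>0$, define
$$
Y_i=\{\bar g(X_{i-1})+\mathrm i\sqrt\gamma\}\{\bar g(X_{i+1})+\mathrm i\sqrt\gamma\},
\qquad
\eta(B)=\mathrm E\{Y_01_B(X_0)\}.
$$
Let $|\eta|$ denote the total variation measure of the complex measure $\eta$.

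**Theorem 4.1.** *Suppose $k=1$, $p>0$, and the chain is reversible and not i.i.d. Then $\gamma>0$ for some $g$, and for every such $g$,*
$$
p=\frac{|\eta|(\chi)}{2\gamma},\qquad p\pi=\frac{|\eta|-\operatorname{Re}\eta}{2\gamma}.\tag{4.1}
$$
*Among such models, the law of $(X_{-1},X_0,X_1)$ determines $p$, $\pi$, $P$ and $w_0$.*

*Proof.* Write $Z$ for the chain, and put $\varphi=Pg-\pi(g)$ and $\sigma^2=\pi(\varphi^2)$. Given $Z$, the observations are independent, and
$$
\mathrm E\{\bar g(X_i)\mid Z\}=p\{g(Z_i)-\pi(g)\}.
$$
Given $Z_0$, the states $Z_{-1}$ and $Z_1$ are independent with the same law, by reversibility. Hence $\gamma=p^2\sigma^2$. This is positive for some $g$ because the chain is not i.i.d. The same conditioning gives
$$
\eta(B)=p^2\,\mathrm E\big[\{\varphi(Z_0)+\mathrm i\sigma\}^2\{w_0(B)+p1_B(Z_0)\}\big].
$$
Since $\pi\{(\varphi+\mathrm i\sigma)^2\}=0$, the unknown measure $w_0$ drops out:
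$$
\eta=p^3(\varphi+\mathrm i\sigma)^2\pi.\tag{4.2}
$$
Thus $|\eta|=p^3(\varphi^2+\sigma^2)\pi$ and $\operatorname{Re}\eta=p^3(\varphi^2-\sigma^2)\pi$, which proves (4.1).

Finally, $w_0=m-p\pi$. Lag-one covariances of functions of $X$ are $p^2$ times those of $Z$, and so determine $P$. ∎

### 4.1. Convergence rate

Take a deterministic partition $D_1,\dots,D_J$ of $\chi$, which may depend on $n$. Form $\hat Y_i$ by replacing $m(g)$ and $\gamma$ with the sample mean and the sample lag-two covariance $\hat\gamma$. Define
$$
\hat p_n=\frac1{2\hat\gamma}\sum_{j=1}^J\Big|\frac1{n-2}\sum_{i=2}^{n-1}\hat Y_i1_{D_j}(X_i)\Big|,
$$
with $\hat p_n=0$ if $\hat\gamma\le0$. Let $e_J$ be the $L^2(\pi)$ distance from $Pg$ to the functions that are constant on each cell.

**Theorem 4.2.** *Assume the setting of Theorem 4.1 and B1, and fix $g$ with $\gamma>0$. Then*
$$
\hat p_n-p=O_P\big(\sqrt{J/n}+e_J^2\big).
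$$
*Suppose in addition that $\chi=[0,1]$, that $Pg$ is Hölder continuous with exponent $1/2$, and that $m\le C_0\pi$ for some constant $C_0$. With $J=\lceil\sqrt n\rceil$ equal intervals,*
$$
\hat p_n-p=O_P(n^{-1/2}).
$$

The proof is in the Appendix. The first bound gives consistency without smoothness, for nested partitions generating the Borel sets with $J=o(n)$. The second is the rate one would have if the labels were observed.

## 5. Discussion

With independent data, a mixture decomposition depends on the kernel the statistician chooses. For the reversible mixtures of Theorem 3.1, it is a property of the observed process. The dependence against which Guha and Roy protect PR is thus enough to determine both the weights and the kernel.

Several limitations remain. Uniqueness holds within each of the classes C2 and C2′, and we have not compared a representation from one class with a representation from the other. With two or more Markov components, our consistency theorem needs injective transition operators, although uniqueness does not. We prove no rate for the estimator of Section 3.2 and make no claim about its computational cost. Finally, our proof for (1.2) uses i.i.d. labels, and it does not cover Markov labels.

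## A. Appendix

**Lemma 1.** *Let $u:\mathcal B^2\to L^2(\pi)$ be entire, with $u(0)=1$.*

*(i) The set of $\zeta$ for which $u(\zeta)\ne0$ almost everywhere is a dense $G_\delta$.*

*(ii) Let $u':\mathcal B^2\to L^2(\pi')$ be another such map, where $\pi'$ and $\pi$ have the same null sets. Suppose that, on a dense subset of a nonempty open set, $u$ and $u'$ are nonzero almost everywhere and $\dot u'/u'-\dot u/u$ is a constant function for every direction of differentiation. Then $u(\zeta)$ and $u'(\zeta)$ are linearly dependent for every $\zeta$. Also $\dot u'(0)-\dot u(0)$ is a constant function for every direction.*

*Proof.* (i) The map $\zeta\mapsto\pi\{u(\zeta)=0\}$ is upper semicontinuous, so its zero set is a $G_\delta$.

Fix $\zeta$ and expand $u(z\zeta)=\sum_jz^ju_j$. For every $r>0$ we have $\sum_jr^j\|u_j\|<\infty$. Hence, for almost every $x$, the series $\sum_jz^ju_j(x)$ is entire and equals one at zero. It has at most countably many zeros. By Fubini's theorem, $u(z\zeta)\ne0$ almost everywhere for Lebesgue-almost every $z$. Taking such $z$ tending to $1$ proves density.

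(ii) Let $\nu=\pi\wedge\pi'$, which has the same null sets as $\pi$. For a fixed direction, the maps $\dot u'u-\dot uu'$ and $uu'$ are entire with values in $L^1(\nu)$.

Linear dependence of two such maps is expressed by the vanishing of $2\times2$ determinants of their integrals against bounded functions. These determinants are entire, so the assumed dependence extends to every $\zeta$. At $\zeta=0$ this gives the last assertion.

Along a line $z\mapsto z\zeta$, and for small $z$, we obtain
$$
\dot u'u-\dot uu'=\omega(z)\,uu',\qquad
\omega(z)=\frac{\nu(\dot u'u-\dot uu')}{\nu(uu')}.
$$
The scalar function $\omega$ is analytic near zero. Solving this equation for the pointwise power series from part (i) gives
$$
u'(z\zeta)=\exp\Big(\int_0^z\omega\Big)u(z\zeta)
$$
for small $z$. The determinant argument extends this linear dependence to $z=1$. ∎

Both remaining proofs use the following consequence of B1. Let $W_i$ be a fixed square-integrable function of $(X_i,\dots,X_{i+D})$. For $h>D$, conditioning on $\theta_D$ and $\theta_h$ gives
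$$
|\operatorname{Cov}(W_0,W_h)|\le\rho^{h-D}\,\mathrm E|W_0|^2.
$$
Consequently,
$$
\operatorname{Var}\Big(\frac1n\sum_{i=1}^nW_i\Big)\le\frac{C_\rho(D+1)}n\,\mathrm E|W_0|^2.\tag{A.1}
$$

### A.1. Proof of Theorem 3.3

*Convergence of the moments.* Fix a monomial $T$ with $q$ terms. At sample size $j^2$, consider all lag patterns used up to sample size $(j+1)^2$. Their number and spans are bounded by powers of $\log j$.

By (A.1) and Chebyshev's inequality, the probability that any of the corresponding averages deviates from its mean by more than $j^{-1/4}$ is at most $j^{-3/2}$ times a power of $\log j$. These probabilities are summable. Between consecutive squares, each average changes by $O(1/j)$. Thus, almost surely,
$$
\max_h|\hat\mu_{h,n}-\mu_h|=O(n^{-1/8}).
$$

Since $\sum_h|r_{N,h}|<2^N$, replacing the averages in $\hat T_n$ by their means changes it by $O(2^{qN}n^{-1/8})=o(1)$. By the proof of Proposition 1 and the injectivity of $P$, the resulting expression converges to $G(T)$. Hence $\hat T_{j,n}\to G(T_j)$ for all $j$, with probability one.

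*Part (a).* Dominated convergence gives $d_n(G)\to0$, and therefore $d_n(\hat G_n)\to0$. So $\hat G_n(T_j)\to G(T_j)$ for every $j$. The $T_j$ span an algebra that contains the constants and separates points of the compact space of pairs of probability measures on $\chi$. The Stone–Weierstrass theorem gives weak convergence.

*Part (b).* The product chain is reversible, its transition operator is injective, and it satisfies B1. Thus part (a) applies.

Parametrize $\mathcal G_0$ by the marginal $m$ and the sequence $(p_l,B_l)_{l\ge1}$. The constraints are that the weights decrease and that $\sum_{l=1}^Lp_l\pi_l\le m$ for every $L$. This parameter space is compact in the product of the weak topologies.

In these coordinates,
$$
M_i(g)=m(g)+\sum_{l\ge1}p_l\{g(Z_{i,l})-\pi_l(g)\}.
$$
For $|g|\le1$, truncation at $L$ changes this variable by at most
$$
\Big(\sum_{l>L}p_l^2\Big)^{1/2}\le L^{-1/2}
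$$
in $L^2$. The truncated variable is still bounded by one. Hence the map from parameters to laws is continuous, and every limit point of the fitted parameters represents $G$.

Take every $Q_l$ to be the identity, and discard zero weights. Then (3.4) becomes
$$
\Phi(y)=\mathrm E\exp\{M_0(\bar y-g_2)+M_1(g_2)\},
$$
which depends only on $G$. By Proposition 2, a limit point consists of the true components and possibly some factors with $\dim L^2(\pi)=1$. Such a factor has a point mass as its marginal and would contribute an atom to the true $w_0$. So there are none. Every limit point therefore has exactly the true components, which proves (b). ∎

### A.2. Proof of Theorem 4.2

By (A.1), both $\hat\gamma-\gamma$ and $\max_i|\hat Y_i-Y_i|$ are $O_P(n^{-1/2})$. Put $\eta_j=\eta(D_j)$ and
$$
\epsilon_j=\frac1{n-2}\sum_{i=2}^{n-1}Y_i1_{D_j}(X_i)-\eta_j.
$$
By (4.1), it suffices to compare $\sum_j|\eta_j+\epsilon_j|$ with $|\eta|(\chi)$.

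*Approximation error.* For cells with $\pi(D_j)>0$, let $\bar\varphi_j$ and $\tau_j^2$ be the conditional mean and variance of $\varphi$ on $D_j$. By (4.2),
$$
\eta_j=p^3\pi(D_j)\{(\bar\varphi_j+\mathrm i\sigma)^2+\tau_j^2\},
\qquad
|\eta|(D_j)=p^3\pi(D_j)(\bar\varphi_j^2+\sigma^2+\tau_j^2).
$$
Therefore
$$
|\eta_j|\ge p^3\pi(D_j)(\bar\varphi_j^2+\sigma^2-\tau_j^2),\tag{A.2}
$$
and
$$
0\le|\eta|(\chi)-\sum_j|\eta_j|\le2p^3e_J^2.
$$

*Sampling error.* By (A.1), $\mathrm E|\epsilon_j|^2\le Cm(D_j)/n$. Thus $\sum_j\mathrm E|\epsilon_j|\le\sqrt{CJ/n}$, which proves the first assertion.

Under the additional conditions, $\max_j\tau_j^2=O(1/J)$, and so $e_J^2=O(1/J)$. For large $n$, (A.2) gives $|\eta_j|\ge p^3\sigma^2\pi(D_j)/2$. Cells with $\pi(D_j)=0$ also have $m(D_j)=0$ and can be omitted. For the other cells,
$$
0\le|\eta_j+\epsilon_j|-|\eta_j|-\frac{\operatorname{Re}(\bar\eta_j\epsilon_j)}{|\eta_j|}
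\le\frac{|\epsilon_j|^2}{2|\eta_j|}.
$$
The sum of the linear terms is a centred average of a uniformly bounded function of three consecutive observations. By (A.1) it is $O_P(n^{-1/2})$. Since $m\le C_0\pi$, the sum of the remainders has expectation $O(J/n)$.

The total error is $O_P(n^{-1/2}+J/n+1/J)$, which is $O_P(n^{-1/2})$ for $J=\lceil\sqrt n\rceil$. ∎
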